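# How Much Can Data Utility Learning Help? Minimax Rates for Shapley Values of Monotone Submodular Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Data utility learning reduces the cost of the Shapley value (SV) by predicting the utility of data subsets instead of retraining on them. We determine how much it can help when the utility is monotone, submodular and $[0,1]$-valued. Suppose there are $n$ data points, an expected budget of $m\le 2^{n/40}$ retrainings, and a free predictor that is accurate to within $\eta$ on every subset. Up to powers of $\log n$, the minimax $\ell_1$ error is

$$\min\{\sqrt{\bar\eta},\ \bar\eta\sqrt n\}\cdot\sqrt{\frac n{n+m}},\qquad\text{where}\quad \bar\eta=\min\Big\{\eta,\ \frac{\log^2 n}{\log^2(n+m)}\Big\}.$$

Thus, at polynomial budgets and for $\eta\ge1/n$, a predictor reduces the error by a factor of about $\sqrt\eta$ rather than $\eta$. Without a free predictor, and for $n^{11}\le m\le2^{n^{1/3}}$, we find the error up to constants: it is $\sqrt{n/m}\cdot\log n/\log m$. The lower bounds hold for all adaptive randomized estimators. The upper bounds count retrainings and not running time.

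## 1 Introduction

The Shapley value is a standard way to divide the credit for a trained model among its training points (Ghorbani & Zou, 2019; Jia et al., 2019). Its main cost is that the model must be retrained on many subsets. Wang, Yang & Jia (2021) proposed *data utility learning*: fit a predictor to the measured utilities, and let it stand in for further retraining. They observed large gains and bounded the effect of prediction errors from above. Their analysis leaves two questions open. How many retrainings is a predictor of a given accuracy worth? How much can be gained when the predictor must be learned from the same budget?

We answer both questions for monotone submodular utilities, the usual model of diminishing returns. This is a favorable case for the method, since such functions can be learned under the uniform distribution. Our main construction is a family of monotone submodular utilities that limits every estimator, whatever model it fits and however it chooses subsets. We then give estimators that attain this limit up to logarithms. Instead of predicting the utility alone, they predict *when* a point's marginal contribution falls below a given level as the other points arrive in random order.

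## 2 Background and Related Work

Let $N=\{1,\dots,n\}$. For $v:2^N\to\mathbb R$, write $\partial_iv(S)=v(S\cup\{i\})-v(S\setminus\{i\})$. Let $\mathcal C_n$ be the class of $v:2^N\to[0,1]$ with $v(\emptyset)=0$ that are *monotone* ($\partial_iv\ge0$) and *submodular* ($\partial_iv$ is nonincreasing in $S$).

Give the points independent uniform arrival times $t=(t_1,\dots,t_n)\in[0,1]^n$, and put $S_s=\{j:t_j\le s\}$. In the form due to Owen (1972), the SV is

$$\phi_i(v)=\int_0^1\mathbb E\,\partial_iv(S_s)\,ds.\tag{1}$$

For $v\in\mathcal C_n$, these values are nonnegative and sum to $v(N)\le1$. Collecting the coefficient of each $v(S)$ gives a second formula,

$$\phi(v)=\int_0^1\mathbb E[v(S_s)\,b(S_s)]\,ds,\qquad b_i(S)=\begin{cases}(n+1)/|S|,&i\in S,\\-(n+1)/(n-|S|),&i\notin S.\end{cases}\tag{2}$$

Yan et al. (2020) and Wang et al. (2021) bound the change in the SV when true utilities are replaced by predicted ones. Witter et al. (2025) remove the resulting bias by applying Monte Carlo to the residual $v-\hat v$. Liu et al. (2026) optimize the leading variance term of such estimators. The best worst-case guarantee we know for this approach follows from Li et al. (2026): if $\|v-\hat v\|_\infty\le\eta$, then $m$ evaluations give $\ell_1$ error $O(\eta n/\sqrt m)$. These results apply to general utilities. On $\mathcal C_n$, we improve the last one by a factor $\sqrt{\eta n}$, up to logarithms, when $\eta\ge1/n$.

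For structured games, Liben-Nowell et al. (2012) give a randomized approximation scheme in the supermodular case. Balkanski et al. (2017) study the SV of submodular games from passive samples. Feldman et al. (2013) and Feldman & Vondrák (2015) give nearly tight bounds for learning a submodular function itself. We borrow two of their ideas: hiding arbitrary data under a concave function, and controlling high-degree terms through second differences. We know of no earlier matching bounds for SV estimation on $\mathcal C_n$ with a given or learned predictor.

## 3 Data Valuation via Exit Time Learning

**Estimators with Predicted Utilities.** An estimator receives $\eta\in(0,1]$ and the full table of a function $\hat v$ with $\|\hat v-v\|_\infty\le\eta$. It may query $v$ adaptively and at random, making at most $m$ queries in expectation. Each query is one retraining, and all other computation is free. Define

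$$R(n,m,\eta)=\inf_{\hat\phi}\ \sup_{v\in\mathcal C_n,\ \|\hat v-v\|_\infty\le\eta}\mathbb E\|\hat\phi-\phi(v)\|_1,\qquad p=\frac{\log(n+m)}{\log n}.$$

When $\eta=1$, the predictor may be identically zero. This case covers every method that trains its own utility model, including that of Wang et al. (2021).

Throughout, $n$ exceeds an absolute constant, and $c,C$ are positive absolute constants that may change between lines. For a function of $t$, $\|\cdot\|_2$ is the $L_2$ norm.

**Exit Times.** For $v\in\mathcal C_n$, a point $i$ and a level $\theta\in[0,1]$, define

$$T_{i\theta}(t)=\int_0^1\mathbf 1[\partial_iv(S_s)>\theta]\,ds,\qquad\tau_{i\theta}=\mathbb E\,T_{i\theta}.$$

By (1), $\phi_i(v)=\int_0^1\tau_{i\theta}\,d\theta$. By submodularity, for $s\in[0,1)$,

$$s<T_{i\theta}\iff\partial_iv(S_s)>\theta.\tag{3}$$

Hence two queries compare $T_{i\theta}$ with any number. The function $T_{i\theta}$ does not depend on $t_i$. It is $1$-Lipschitz in the $\ell_\infty$ norm, because it is either constant or a minimum of maxima of coordinates.

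Let $\Omega=\{(i,\theta):0\le\theta<v(\{i\})\}$. Integrals over $\omega=(i,\theta)$ sum over $i$ and integrate over $\theta$. Outside $\Omega$ we have $T_\omega=0$. On $\Omega$ we have $T_{i\theta}\ge\min_{j\ne i}t_j$, so $\tau_\omega\ge1/n$.

**Learning the Exit Times.** Cut $[0,1]$ into $n^2$ equal cells. Let $V_i$ be the span of the functions that depend only on the cells of at most $d$ coordinates $t_j$ with $j\ne i$. Then $\dim V_i\le n^{3d}$. Fix an orthonormal basis of $V_i$ that contains the constant $1$. Algorithm 1 uses a fitted exit time both as a control variate and as the starting point of a search for the true exit time.

> **Algorithm 1: SV estimation with learned exit times**
>
> **Input:** query access to $v$, budget $m$, degree $d$, training size $K$.
>
> 1. Draw $K$ independent time vectors. For each, query all sets $S_s$ and $S_s\triangle\{i\}$. This reveals every $T_\omega$ at these vectors and costs at most $(n+1)^2K$ queries.
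> 2. For $\omega=(i,\theta)\in\Omega$, form $\hat T_\omega\in V_i$ by estimating each basis coefficient of $T_\omega$ by its empirical mean. Let $\hat\tau_\omega$ be the constant coefficient. Put $a_\omega=\max\{\hat\tau_\omega,1/n\}$ and $A_i=\int_0^{v(\{i\})}a_{i\theta}\,d\theta$.
> 3. For each $i$ with $v(\{i\})>0$, repeat $\lfloor m/(80n)\rfloor$ times:
>    - Draw a fresh $t$, a level $\theta$ with density $a_{i\theta}/A_i$, and $U$ uniform on $[0,1]$. Put $h=a_{i\theta}/d$.
>    - Starting at $\hat T_{i\theta}(t)+Uh$, walk in steps of $h$, using (3), to find the least grid point $x\ge T_{i\theta}(t)$.
>    - Record $\int_0^{v(\{i\})}\hat\tau_{i\theta'}\,d\theta'+\dfrac{A_i}{a_{i\theta}}\big(x-h/2-\hat T_{i\theta}(t)\big)$.
>
> **Output:** the average $\hat\phi_i$ of the records for $i$, or $0$ if $v(\{i\})=0$.

## 4 Theoretical Analysis

We begin with the lower bound. It also applies to every class of utilities that contains $\mathcal C_n$. The proofs of all four theorems are in the appendices.

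**Theorem 1.** *(a) If $m\le2^{n/40}$ and $\eta'=\min\{\eta,1/\log^2(n+m)\}$, then*

$$R(n,m,\eta)\ge c\min\{\sqrt{\eta'},\ \eta'\sqrt n\}\sqrt{\frac n{n+m}}.$$

*(b) If $m\le2^{n^{1/3}}$ and $\eta\ge p^{-2}$, then $R(n,m,\eta)\ge\dfrac cp\sqrt{\dfrac n{n+m}}$.*

In the construction, one group of points acts as an address that selects one of about $1+m/n$ hidden vectors. A second group enters the utility through the sine of its inner product with that vector. A wave of amplitude $\eta$ can move the SV by order $\sqrt\eta$ while preserving submodularity. Each retraining reveals only one linear equation about the hidden vectors.

The upper bounds rest on a dimension-free property of exit times. Write $T=\sum_{A\subseteq N}T_A$ for the orthogonal Hoeffding decomposition, in which $T_A$ depends only on $(t_j)_{j\in A}$ (O'Donnell, 2014, Chapter 8). Let $t^{(j)}$ be $t$ with coordinate $j$ resampled.

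**Theorem 2.** *Let $\mathcal F\subseteq2^N$ be closed under taking subsets. Put $T=\int_0^1\mathbf 1[S_s\in\mathcal F]\,ds$ and $\tau=\mathbb ET$.*

*(a) $\mathbb ET^2\le2\tau^2$, and $\Pr[T>2l\tau]\le2^{-l}$ for all integers $l\ge1$.*

*(b) The function $D(t)=\sum_j\mathbb E\big[|T(t^{(j)})-T(t)|\,\big|\,t\big]$ satisfies $\|D\|_2\le6\tau$.*

*(c) For every $d\ge1$, $\big\|T-\sum_{|A|\le d}T_A\big\|_2\le6\tau/d$.*

Part (a) is the classical argument of Bollobás & Thomason (1987). Part (c) is close in spirit to the theorems of Friedgut and Bourgain (Friedgut, 1999), which trace coarse thresholds to small sets. We need the precise decay $1/d$, since a budget of $m$ pays for degree $d\asymp p$.

**Theorem 3.** *Let $v\in\mathcal C_n$ and $m\le2^n$. The following hold without a predictor.*

*(a) If $m\ge n^{11}$, then Algorithm 1 with suitable $d$ and $K$ makes at most $m$ queries in expectation. It is unbiased, and for every $i$,*

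$$\sqrt{\operatorname{Var}\hat\phi_i}\le\phi_i(v)\cdot\frac Cp\sqrt{\frac nm}.$$

*(b) If $p\ge\sqrt n$, then $R(n,m,1)\le C(\log n)^{7/2}\dfrac{\sqrt n}{p^2}\sqrt{\dfrac nm}$.*

When a predictor is supplied, we can use the exit times of a submodular function close to it in place of learned ones.

**Theorem 4.** *For all $m\ge0$ and $\eta\in(0,1]$,*

$$R(n,m,\eta)\le C\min\{(\log n)^{5/2}\sqrt\eta,\ \eta\sqrt n\}\sqrt{\frac n{n+m}}.$$

The second term in the minimum is the standard bound for general utilities, and the first is new. Together, the theorems determine the minimax error.

**Corollary 5.** *Let $m\le2^{n/40}$ and $\bar\eta=\min\{\eta,p^{-2}\}$. With $\tilde\Theta$ hiding only powers of $\log n$,*

$$R(n,m,\eta)=\tilde\Theta\Big(\min\{\sqrt{\bar\eta},\ \bar\eta\sqrt n\}\sqrt{\frac n{n+m}}\Big).$$

*If $n^{11}\le m\le2^{n^{1/3}}$ and $\eta\ge p^{-2}$, then $R(n,m,\eta)=\Theta\Big(\dfrac{\log n}{\log m}\sqrt{\dfrac nm}\Big)$.*

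*Proof.* The lower bounds follow from Theorem 1, since $\eta'\ge\bar\eta/\log^2n$. If $\eta\le p^{-2}$ or $m<n^{11}$, then $\eta\le144\bar\eta$, and Theorem 4 gives the first upper bound. Otherwise, use Theorem 3(a) for $p\le\sqrt n$ and Theorem 3(b) for $p>\sqrt n$. The second upper bound is Theorem 3(a) summed over $i$. ∎

Up to logarithms, then, learning from $m$ retrainings is worth as much as a free predictor of accuracy $p^{-2}$. At polynomial budgets $m\ge n$, no self-trained utility model attains worst-case error $o(\sqrt{n/m})$. At such budgets, a free predictor of accuracy $\eta\ge1/n$ has the effect of multiplying the budget by $\tilde\Theta(1/\eta)$. The gain $1/\eta^2$ suggested by the size of the residual is not achievable.

## 5 Conclusion

We determined the worst-case value of data utility learning for monotone submodular utilities. The rate is tight up to powers of $\log n$ for all budgets up to $2^{n/40}$. For self-trained models, it is tight up to constants when $n^{11}\le m\le2^{n^{1/3}}$. Larger gains remain possible on particular datasets. Our estimators may use exponential computation, so it is natural to ask for efficient versions, as well as for the remaining logarithms.

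## References

- E. Balkanski, U. Syed, S. Vassilvitskii. Statistical cost sharing. *NeurIPS*, 2017.
- B. Bollobás, A. Thomason. Threshold functions. *Combinatorica*, 1987.
- V. Feldman, P. Kothari, J. Vondrák. Representation, approximation and learning of submodular functions using low-rank decision trees. *COLT*, 2013.
- V. Feldman, J. Vondrák. Tight bounds on low-degree spectral concentration of submodular and XOS functions. *FOCS*, 2015.
- E. Friedgut, with an appendix by J. Bourgain. Sharp thresholds of graph properties, and the $k$-SAT problem. *J. Amer. Math. Soc.*, 1999.
- A. Garsia. *Martingale Inequalities*. Benjamin, 1973.
- A. Ghorbani, J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- R. Jia et al. Towards efficient data valuation based on the Shapley value. *AISTATS*, 2019.
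- W. Li, Y. Yu, B. K. H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438, 2026.
- D. Liben-Nowell, A. Sharp, T. Wexler, K. Woods. Computing Shapley value in supermodular coalitional games. *COCOON*, 2012.
- Z. Liu, K. Lee, Y. Zhang, W. Tang. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827, 2026.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- G. Owen. Multilinear extensions of games. *Management Science*, 1972.
- T. Wang, Y. Yang, R. Jia. Improving cooperative game theory-based data valuation via data utility learning. arXiv:2107.06336, 2021.
- R. T. Witter, Y. Liu, C. Musco. Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. *NeurIPS*, 2025.
- T. Yan, C. Kroer, A. Peysakhovich. Evaluating and rewarding teamwork using cooperative game abstractions. arXiv:2006.09538, 2020.

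## A Proof of Theorem 1

Both parts follow from one construction. Put $c_0=1/64$.

**Lemma 6.** *There is an absolute constant $d_0$ with the following property. Suppose real numbers $d,k,\zeta$ satisfy*

$$d_0\le d\le k\le\frac n{16},\qquad0<\zeta\le\min\Big\{\eta,\frac{c_0}{d^2},\frac{c_0}k\Big\},\qquad n+m\le\Big(\frac n{8k}\Big)^{d/2}.$$

*Then $R(n,m,\eta)\ge c\,\zeta\sqrt k\sqrt{n/(n+m)}$.*

For part (a), take $d=2\log_2(n+m)$, $\zeta=c_0\min\{\eta,d^{-2}\}$ and $k=\min\{c_0/\zeta,n/16\}$. Then $d\le n/16$, so $d\le k$. Also $n/(8k)\ge2$, so the lemma applies. It gives the claim because $\zeta\sqrt k=\min\{\sqrt{c_0\zeta},\zeta\sqrt n/4\}$ and $\zeta\ge c\eta'$.

For part (b), take $d=\max\{d_0,6\}\,p$, $k=d^2$ and $\zeta=c_0/d^2$. For large $n$ we have $8k\le n^{2/3}$, so $(n/(8k))^{d/2}\ge n^p=n+m$. The lemma applies with $\zeta\sqrt k=c_0/d$.

We now prove the lemma.

**Addresses.** Let $n_X=\lfloor n/2\rfloor$ and $q=k/n_X$, so that $2q\le8k/n\le1/2$. Choose disjoint $X,Y\subseteq N$ with $|X|=n_X$ and $|Y|=\lceil d/q\rceil\le n_X$. Put $\alpha_j=1/k$ on $X$, $\alpha_j=1/d$ on $Y$, and $\alpha_j=0$ elsewhere. Write $\alpha(S)=\sum_{j\in S}\alpha_j$. For $i\in X$, define the measure

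$$\nu_i(S)=e^{-\alpha(S)}\int_0^1\Pr[S_s\setminus\{i\}=S]\,ds.$$

Let $M=\lceil2(n+m)/n_X\rceil\le7(n+m)/n$. We will partition $2^Y$ into $M$ classes, and write $r(S)$ for the class of $S\cap Y$. By symmetry, the weight $w_r=\nu_i\{S:r(S)=r\}$ does not depend on $i\in X$. We claim that the partition can be chosen so that

$$w_r\ge\frac{c_1q}{2M}\quad\text{for all }r,\qquad\text{where }c_1=e^{-10}/4.\tag{4}$$

Keep only the part of $\nu_i$ with $s\in[q,2q]$ and $|S\cap Y|\ge d/2$. For these $s$ we have $\mathbb E\alpha(S_s)\le5$, so $\alpha(S_s)\le10$ with probability at least $1/2$. Chernoff's bound gives $\Pr[|S_s\cap Y|<d/2]\le e^{-d/8}\le1/4$. The kept mass is therefore at least $c_1q$.

A single value of $S\cap Y$ carries kept mass at most $q(2q)^{d/2}\le q/(n+m)$. For large $n$, this is at most $c_1q/(2M)$. Filling the classes one at a time, each up to mass $c_1q/(2M)$, uses at most $c_1q/M$ per class. Assigning the remaining sets arbitrarily proves (4).

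**The utilities.** Let $\gamma=\sigma/\sqrt k$, where $\sigma\in(0,1]$ is a small absolute constant. For a matrix $z\in[-1,1]^{M\times X}$, define

$$u_z(S)=\gamma\sum_{j\in S\cap X}z_{r(S),j},\qquad F(S)=1-\zeta\sin u_z(S),\qquad v_z(S)=1-e^{-\alpha(S)}F(S).$$

The predictor is $\hat v=1-e^{-\alpha}$. It does not depend on $z$, and $\|\hat v-v_z\|_\infty\le\zeta\le\eta$.

We check that $v_z\in\mathcal C_n$. Clearly $F\ge1/2$, $v_z\le1$ and $v_z(\emptyset)=0$. Let $\lambda_j$ be $k^{-1/2}$ on $X$, $1$ on $Y$, and $0$ elsewhere. Our assumptions give $\sqrt\zeta\lambda_j\le\sqrt{c_0}\,\alpha_j$ and $\zeta\le c_0$. The sine and its first two derivatives are bounded by $1$, so for $j\ne l$,

$$|\partial_jF|\le2\zeta\lambda_j\le2c_0\alpha_j,\qquad|\partial_j\partial_lF|\le4\zeta\lambda_j\lambda_l\le4c_0\alpha_j\alpha_l.$$

Put $\beta_j=1-e^{-\alpha_j}\in[\alpha_j/2,\alpha_j]$. For $j,l\notin S$,

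$$e^{\alpha(S)}\partial_jv_z(S)=\beta_jF(S\cup\{j\})-\partial_jF(S)\ge\alpha_j(1/4-2c_0)\ge0,$$

$$\begin{aligned}-e^{\alpha(S)}\partial_j\partial_lv_z(S)&=\beta_j\beta_lF(S\cup\{j,l\})-\beta_j\partial_lF(S\cup\{j\})-\beta_l\partial_jF(S\cup\{l\})+\partial_j\partial_lF(S)\\&\ge\alpha_j\alpha_l(1/8-8c_0)=0.\end{aligned}$$

Thus $v_z$ is monotone and submodular.

**Their Shapley values.** Draw $z$ from the product density $\Psi(z)=\prod_{r,i}\cos^2(\pi z_{ri}/2)$. For $i\in X$, formula (1) gives

$$\phi_i(v_z)-\phi_i(\hat v)=\zeta\sum_S\nu_i(S)\Big[e^{-1/k}\sin\big(u_z(S)+\gamma z_{r(S),i}\big)-\sin u_z(S)\Big].$$

Since $|\sin x|\le|x|$ and $1-\cos x\le|x|$, the bracket differs from $\gamma z_{r(S),i}$ by at most $(\gamma+1/k)(|u_z(S)|+\gamma)$. Grouping the terms by class, we can write

$$\phi_i(v_z)=\phi_i(\hat v)+\zeta\gamma\sum_{r=1}^M\big(w_rz_{ri}+\rho_{ri}(z_r)\big),\tag{5}$$

where the remainder $\rho_{ri}$ depends only on row $r$. The entries of $z$ are independent and centered, so $\mathbb E|u_z(S)|\le\gamma\sqrt{|S\cap X|}$. For uniform $s$, the size of $(S_s\cap X)\setminus\{i\}$ is uniform on $\{0,\dots,n_X-1\}$. Hence

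$$\sum_{r,i}\mathbb E|\rho_{ri}|\le\Big(\gamma+\frac1k\Big)\sum_{j\ge0}e^{-j/k}(\sqrt j+1)\le Ck(\sigma+k^{-1/2}).\tag{6}$$

**What the queries leave unknown.** We use the integration by parts behind the van Trees inequality (Gill & Levit, 1995). Let the transcript consist of the estimator's random seed and the values $u_z(S)$ of its queries. These determine everything that the estimator sees.

Each $u_z(S)$ is a linear form in one row of $z$, chosen as a function of the earlier transcript. By induction on the queries, the posterior of $z$ has density proportional to $\Psi$ on the affine subspace $H$ defined by the answers. This subspace is a product over rows, so the rows are conditionally independent. Also $\mathbb E\dim H\ge Mn_X-m\ge Mn_X/2$.

Let $z'$ be an independent draw from the same posterior. When extended by zero, $\Psi$ is continuously differentiable with compact support. The vector $z-z'$ is parallel to $H$. Integrating by parts within $H$, and then averaging over transcripts, gives

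$$\mathbb E\langle z-z',-\nabla\log\Psi(z)\rangle=\mathbb E\dim H.$$

Under the prior, $\mathbb E\|\nabla\log\Psi\|_2^2=\pi^2Mn_X$. Cauchy–Schwarz now yields $\mathbb E\|z-z'\|_2^2\ge Mn_X/(4\pi^2)$. The entries of $z-z'$ have absolute value at most $2$, so

$$\sum_{r,i}\mathbb E|z_{ri}-z'_{ri}|\ge Mn_X/80.\tag{7}$$

**Combining the bounds.** Put $\Delta_{ri}=w_r(z_{ri}-z'_{ri})+\rho_{ri}(z_r)-\rho_{ri}(z'_r)$. Both $z$ and $z'$ have marginal density $\Psi$. By (4), (6) and (7),

$$\sum_{r,i}\mathbb E|\Delta_{ri}|\ge\frac{c_1k}{160}-2Ck(\sigma+k^{-1/2})\ge\frac{c_1k}{320},$$

once $\sigma$ is small enough and $d_0$ is large enough.

Given the transcript, $\Delta_{1i},\dots,\Delta_{Mi}$ are independent and symmetric. Khintchine's inequality states that $\mathbb E|\sum_r\pm x_r|\ge\|x\|_2/\sqrt2$ for independent uniform signs. It follows that $\mathbb E|\sum_r\Delta_{ri}|\ge(2M)^{-1/2}\sum_r\mathbb E|\Delta_{ri}|$. Since $\hat\phi$ is a function of the transcript, (5) gives

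$$2\,\mathbb E\|\hat\phi-\phi(v_z)\|_1\ge\mathbb E\|\phi(v_z)-\phi(v_{z'})\|_1\ge\frac{c\,\zeta\gamma k}{\sqrt M}\ge c\,\zeta\sqrt k\sqrt{\frac n{n+m}}.\qquad∎$$

## B Proof of Theorem 2

If $\mathcal F$ is empty or equals $2^N$, then $T$ is constant and the claims are immediate. Assume otherwise.

**(a)** Let $s+s'<1$. The union of independent copies of $S_s$ and $S_{s'}$ is distributed as $S_{s+s'-ss'}$. If this union lies in $\mathcal F$, then so do both parts. Therefore

$$\Pr[T>s+s']\le\Pr[T>s]\Pr[T>s'].$$

For $s+s'\ge1$ this holds trivially. Integrating over $s,s'\ge0$ gives $\mathbb ET^2/2\le\tau^2$. Iterating from Markov's bound $\Pr[T>2\tau]\le1/2$ gives the tail estimate.

**(b)** Call $j$ *pivotal at time $s$* if $S_s\setminus\{j\}\in\mathcal F$ and $S_s\cup\{j\}\notin\mathcal F$. This event does not depend on $t_j$. Almost surely, exactly one $j$ is pivotal at its own arrival time, and then $T=t_j$.

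Let $P_s^+$ and $P_s^-$ count the pivotal points outside and inside $S_s$. Resampling $t_j$ changes its membership in $S_s$ with probability $s$ in the first case and $1-s$ in the second. Hence $D\le Z^++Z^-$, where

$$Z^+=\int_0^1sP_s^+\,ds,\qquad Z^-=\int_0^1(1-s)P_s^-\,ds.$$

Fix $r\in(0,1)$. Given $S_r$, the times are independent. They are uniform on $[0,r]$ for $j\in S_r$ and on $(r,1]$ otherwise. Let $g_j(s)$ be the conditional probability that $j$ is pivotal at time $s$. Then

$$\mathbb E\Big[\int_r^1sP_s^+ds\,\Big|\,S_r\Big]=\sum_{j\notin S_r}\int_r^1s(1-s)g_j(s)\frac{ds}{1-r}=\mathbb E\big[T(1-T)\mathbf 1[T>r]\,\big|\,S_r\big],$$

$$\mathbb E\Big[\int_0^r(1-s)P_s^-ds\,\Big|\,S_r\Big]=\sum_{j\in S_r}\int_0^rs(1-s)g_j(s)\frac{ds}r=\mathbb E\big[T(1-T)\mathbf 1[T\le r]\,\big|\,S_r\big].$$

Both are at most $\mathbb E[T\mid S_r]$. We finish with the standard argument for compensators (Garsia, 1973). Since $P_r^+$ is a function of $S_r$,

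$$\mathbb E(Z^+)^2=2\,\mathbb E\int_0^1rP_r^+\int_r^1sP_s^+\,ds\,dr\le2\,\mathbb E[Z^+T].$$

Thus $\|Z^+\|_2\le2\|T\|_2$. The same computation with the inner integral over $[0,r]$ gives $\|Z^-\|_2\le2\|T\|_2$. By (a), $\|D\|_2\le4\sqrt2\,\tau\le6\tau$.

**(c)** Let $L=\sum_j(\mathrm{Id}-\mathbb E_j)$, where $\mathbb E_j$ averages over $t_j$. Then $LT=\sum_A|A|\,T_A$ and $|LT|\le D$. By orthogonality, $\sum_A|A|^2\|T_A\|_2^2\le36\tau^2$, which implies the claim. ∎

## C Proof of Theorem 3

### C.1 The Training Phase

Let $1\le d\le n$ and $K\ge n^{3d+5}$. In this appendix, $L_2$ norms are taken over a fresh $t$ with the training data fixed. We write $\mathbb E_{\rm tr}$ for the average over the training data.

For $\omega=(i,\theta)\in\Omega$, let $\varepsilon_\omega$ be the distance from $\hat T_\omega$ to the orthogonal projection of $T_\omega$ onto $V_i$. Each empirical coefficient has variance at most $1/K$, and $\tau_\omega\ge1/n$. Hence

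$$\mathbb E_{\rm tr}\varepsilon_\omega^2\le n^{-5},\qquad|a_\omega-\tau_\omega|\le\varepsilon_\omega.$$

Conditional expectation given the cells is a contraction. It maps the part of $T_\omega$ of degree at most $d$ into $V_i$. By the Lipschitz property, it changes $T_\omega$ by at most $n^{-2}\le\tau_\omega/d$. Theorem 2(c), applied to $\mathcal F=\{S:\partial_iv(S)>\theta\}$, therefore gives

$$\|T_\omega-\hat T_\omega\|_2\le7\tau_\omega/d+\varepsilon_\omega\le8e_\omega,\qquad\text{where }e_\omega=a_\omega/d+\varepsilon_\omega.\tag{8}$$

Note also that $\tau_\omega/d\le e_\omega$.

For a fixed $W\subseteq\Omega$, let $|W|$ be its measure, and put $a(W)=\int_Wa_\omega\,d\omega$ and $\tau(W)=\int_W\tau_\omega\,d\omega$. Then $a(W)\le|W|\le n\tau(W)$, and

$$\mathbb E_{\rm tr}a(W)^2\le2\tau(W)^2+2|W|^2n^{-5}\le3\tau(W)^2.$$

Using $e_\omega^2/a_\omega\le2a_\omega/d^2+2n\varepsilon_\omega^2$, we obtain

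$$\mathbb E_{\rm tr}\Big[a(W)\int_W\frac{e_\omega^2}{a_\omega}\,d\omega\Big]\le\frac{6\tau(W)^2}{d^2}+\frac{2|W|^2}{n^4}\le\frac{8\tau(W)^2}{d^2}.\tag{9}$$

### C.2 Proof of Part (a)

Take $d=\lfloor(\log_nm-8)/3\rfloor\ge cp$ and $K=n^{3d+5}$. Training costs at most $n^{3d+8}/2\le m/2$ queries.

In step 3, given $t$ and $\theta$, the rounding error $x-h/2-T_{i\theta}$ is uniform on $[-h/2,h/2]$. So, given the training data, the records are independent with mean $\phi_i(v)$. By (8), each has conditional variance at most $CA_i\int e_{i\theta}^2/a_{i\theta}\,d\theta$. Apply (9) with $W=\{i\}\times[0,v(\{i\}))$, for which $\tau(W)=\phi_i(v)$. After averaging the records,

$$\operatorname{Var}\hat\phi_i\le\frac{C\phi_i(v)^2}{d^2}\cdot\frac nm.$$

It remains to count queries. A walk makes at most $3+|T_{i\theta}-\hat T_{i\theta}|/h$ comparisons. Given the training data, the expected number is at most

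$$3+\frac{8d}{A_i}\int e_{i\theta}\,d\theta=11+\frac{8d}{A_i}\int\varepsilon_{i\theta}\,d\theta.$$

Since $A_i\ge v(\{i\})/n$, the overall mean is at most $11+8dn\cdot n^{-5/2}\le20$. Each comparison takes at most two queries. Step 3 therefore costs at most $m/2$ in expectation. ∎

### C.3 Proof of Part (b)

Here we learn a smoothed version of the utility. The learned exit times then tell us where to sample its residual. We may assume that $\Omega$ is nonempty, since otherwise $v=0$.

Take $d=\lfloor p/(6\ln n)\rfloor$, $\ell=\lceil3d\ln n\rceil$ and $K=n^{\ell+7}$. Run steps 1 and 2 of Algorithm 1. Since $p\ge\sqrt n$, they cost at most $m/2$ queries.

**The utility model.** Let $Q_u=e^{-uL}$. This is the semigroup of the Markov chain that resamples each coordinate of $t$ at rate $1$. For $s\in(0,1)$, put

$$x_j=\mathbf 1[t_j\le s],\qquad f_s=v(S_s),\qquad G_s=(2Q_{1/d}-Q_{2/d})f_s.$$

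Expand $f_s$ in the orthonormal functions $\chi_A=\prod_{j\in A}(x_j-s)/\sqrt{s(1-s)}$. Passing to $G_s$ multiplies the coefficient of $\chi_A$ by $2e^{-|A|/d}-e^{-2|A|/d}\in[0,1]$. For $|A|>\ell$, this factor is at most $2n^{-3}$.

Define $\hat G_s$ by dropping these terms and replacing the other coefficients of $f_s$ by their empirical means. The training data provide these means for every $s$. At most $2n^\ell$ coefficients are estimated, so

$$\mathbb E_{\rm tr}\|\hat G_s-G_s\|_2^2\le4n^{-6}+2n^\ell/K\le5n^{-6}.\tag{10}$$

**Locating the residual.** Let $I_\omega=\mathbf 1[s<T_\omega]$. By (3), $Lf_s=\sum_i(x_i-s)\partial_iv(S_s)=\int_\Omega(x_i-s)I_\omega\,d\omega$. The residual is

$$r_s=f_s-G_s=(\mathrm{Id}-Q_{1/d})^2f_s=\int_0^{1/d}(Q_u-Q_{u+1/d})Lf_s\,du.$$

Since $I_\omega$ does not depend on $t_i$, this gives $r_s=\int_\Omega(x_i-s)\rho_\omega(s)\,d\omega$, where

$$\rho_\omega(s)=\int_0^{1/d}\big(e^{-u}Q_uI_\omega-e^{-u-1/d}Q_{u+1/d}I_\omega\big)\,du.$$

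Let $D_\omega$ be the function of Theorem 2(b) for $T_\omega$, and put

$$\Gamma_\omega=2\int_0^{2/d}Q_uD_\omega\,du+\frac{4T_\omega}d.$$

By Theorem 2, $\|\Gamma_\omega\|_2\le30\tau_\omega/d$.

Run the chain from $t$ for time $2/d$. The expected sum of the absolute jumps of $T_\omega$ is $\int_0^{2/d}Q_uD_\omega\,du$. For $I_\omega$ to change, $T_\omega$ must move by at least $|s-T_\omega|$. Also $I_\omega\le T_\omega/|s-T_\omega|$. Markov's inequality therefore gives, for $u\le2/d$,

$$|e^{-u}Q_uI_\omega-I_\omega|\le|Q_uI_\omega-I_\omega|+uI_\omega\le\frac{\Gamma_\omega}{2|s-T_\omega|}.$$

Both terms in the integrand of $\rho_\omega$ lie in $[0,1]$. Hence $|\rho_\omega(s)|\le d^{-1}\min\{1,\Gamma_\omega/|s-T_\omega|\}$.

Let $\bar T_\omega$ be $\hat T_\omega$ clipped to $[0,1]$, and put $B_\omega=\Gamma_\omega+|T_\omega-\bar T_\omega|+n^{-2}$. By (8), $\|B_\omega\|_2\le Ce_\omega$. Define a probability density on $[-1,1]$ by

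$$\kappa(y)=\frac1{\Lambda(|y|+n^{-2})},\qquad\Lambda=2\ln(1+n^2).$$

For nonnegative numbers, $\min\{1,x/y\}\le(x+\delta)/(y+\delta)$. Taking $\delta=B_\omega-\Gamma_\omega$ gives

$$|\rho_\omega(s)|\le\frac\Lambda d\,B_\omega\,\kappa(s-\bar T_\omega).$$

**Sampling the residual.** Given $t$, define the density $w(s)=a(\Omega)^{-1}\int_\Omega a_\omega\kappa(s-\bar T_\omega)\,d\omega$. Computing it requires no further queries. By Cauchy–Schwarz,

$$\frac{r_s^2}{w(s)}\le\frac{\Lambda^2}{d^2}\,a(\Omega)\int_\Omega\frac{(x_i-s)^2B_\omega^2\,\kappa(s-\bar T_\omega)}{a_\omega}\,d\omega.$$

Neither $B_\omega$ nor $\bar T_\omega$ depends on $t_i$, and $\mathbb E(x_i-s)^2=s(1-s)$. Averaging over $t$ and the training data, and applying (9) with $W=\Omega$, gives

$$\mathbb E\int_0^1\frac{r_s^2}{s(1-s)w(s)}\,ds\le\frac{C\Lambda^2}{d^4}.\tag{11}$$

To form one record, draw $t$, draw $s$ from $w$, and compute

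$$\int_0^1\mathbb E_t[\hat G_{s'}\,b(S_{s'})]\,ds'+\mathbf 1[0<s<1]\,\frac{(f_s-\hat G_s)\,b(S_s)}{w(s)}.$$

This takes at most one query. By (2), its mean given the training data is $\phi(v)$.

To bound the variance, note that

$$\|b(S)\|_2^2\le(n+1)^2\Big(\frac1{\max\{|S|,1\}}+\frac1{\max\{n-|S|,1\}}\Big).\tag{12}$$

If $sn\ge48\ln n$, Chernoff's bound gives $|S_s|\ge sn/2$ except with probability $n^{-6}$. Otherwise, the first fraction is at most $1\le48\ln n/(sn)$. The second fraction is symmetric. So, except with probability $2n^{-6}$,

$$\|b(S_s)\|_2^2\le\frac{Cn\log n}{s(1-s)}.$$

We always have $\|b\|_2^2\le8n^2$ and $|r_s|\le2$, and $w\ge1/(2\Lambda)$ on $[0,1]$. The exceptional event and the error (10) thus contribute at most $C\Lambda n^{-4}$ to the variance. By (11), a record has mean squared $\ell_2$ error at most

$$Cn(\log n)^3/d^4\le Cn(\log n)^7/p^4.$$

Averaging $\lfloor m/2\rfloor$ records and using $\|\cdot\|_1\le\sqrt n\|\cdot\|_2$ completes the proof. ∎

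## D Proof of Theorem 4

**The term $\eta\sqrt n$.** We include the standard argument. Let $f=v-\hat v$ and $x_i=\mathbf 1[t_i\le s]$. For any vector of signs $\sigma$, (1) and Cauchy–Schwarz give

$$\langle\sigma,\phi(f)\rangle=\int_0^1\frac{\mathbb E[f(S_s)\sum_i\sigma_i(x_i-s)]}{s(1-s)}\,ds\le\eta\int_0^1\sqrt{\frac n{s(1-s)}}\,ds=\pi\eta\sqrt n.$$

So the output $\phi(\hat v)$ suffices when $m<n$.

For $m\ge n$, let $\mu(S)=\int_0^1\Pr[S_s=S]\,ds$. Estimate $\phi(f)$ from (2) by importance sampling, drawing $S$ in proportion to $\mu(S)\|b(S)\|_2$ as in Witter et al. (2025) and Li et al. (2026). Under $\mu$, the size of $S$ is uniform, so (12) gives $\mathbb E_\mu\|b\|_2\le C\sqrt n$. Each weighted sample thus has $\ell_2$ norm at most $C\eta\sqrt n$. The expected $\ell_1$ error is at most $C\eta n/\sqrt m$.

**The term $\sqrt\eta$.** We may assume $\eta\ge1/n$, since otherwise the other term is smaller. Without making any queries, choose $g\in\mathcal C_n$ with $\|g-\hat v\|_\infty\le\eta$. Such a function exists because $v$ is one. Then $\|g-v\|_\infty\le2\eta$. Let $T'_{i\theta}$ be the exit times of $g$, and define, with $0/0=0$,

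$$J_i=\int_0^1\mathbb E\,\frac{(T_{i\theta}-T'_{i\theta})^2}{\max\{T_{i\theta},T'_{i\theta}\}}\,d\theta.$$

The next lemma is an analogue of the fact that uniformly close concave functions have close derivatives.

**Lemma 7.** $\sum_iJ_i\le C\eta\log^2n$.

*Proof.* Fix $0\le s<s'<1$. Put $\Delta_i=\partial_iv(S_{s'})-\partial_ig(S_s)$ and $A=\{i\in S_{s'}\setminus S_s:\Delta_i>0\}$. Submodularity gives

$$v(S_s\cup A)-v(S_s)\ge\sum_{i\in A}\partial_iv(S_{s'}),\qquad g(S_s\cup A)-g(S_s)\le\sum_{i\in A}\partial_ig(S_s).$$

Subtracting, we find $\sum_i\mathbf 1[s<t_i\le s']\,(\Delta_i)_+\le4\eta$. Since $\Delta_i$ does not depend on $t_i$, taking expectations and using (3) gives

$$\sum_i\int_0^1\Pr[T'_{i\theta}\le s,\ T_{i\theta}>s']\,d\theta=\sum_i\mathbb E(\Delta_i)_+\le\min\Big\{n,\frac{4\eta}{s'-s}\Big\}.$$

The same bound holds with $v$ and $g$ exchanged. Whenever $T>T'$,

$$\frac{(T-T')^2}{2T}\le\iint_{T'\le s<s'<T}\frac{ds\,ds'}{s'}.$$

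Consequently,

$$\sum_iJ_i\le4\int_0^1\frac1{s'}\int_0^{s'}\min\{n,4\eta/y\}\,dy\,ds'.$$

Since $\eta\ge1/n$, the inner integral is at most $\min\{ns',C\eta\log n\}$. Splitting the outer integral at $n^{-2}$ proves the lemma. ∎

Put $\beta_i=\phi_i(v)+\phi_i(g)+1/n$, so that $\sum_i\beta_i\le3$. By Cauchy–Schwarz, $|\phi_i(v)-\phi_i(g)|\le\sqrt{\beta_iJ_i}$. Hence

$$\|\phi(v)-\phi(g)\|_1\le C\sqrt\eta\log n.$$

The output $\phi(g)$ therefore suffices when $m\le Cn\log n$.

For larger $m$, draw $t$, and draw $\theta\in[0,1]$ with density $1/\big((\theta+1/n)\ln(n+1)\big)$. Find $T_{i\theta}$ by binary search over the arrival times, using $O(\log n)$ queries. The record

$$Y_i=\phi_i(g)+\ln(n+1)\,(\theta+1/n)\,(T_{i\theta}-T'_{i\theta})$$

has mean $\phi_i(v)$.

Since $\tau_{i\theta}$ is nonincreasing in $\theta$, we have $\theta\tau_{i\theta}\le\phi_i(v)$, and likewise for $g$. By Theorem 2(a), for each $\theta$,

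$$(\theta+1/n)\max\{T_{i\theta},T'_{i\theta}\}\le C\beta_i\log n$$

except with probability $2n^{-4}$. It follows that

$$\operatorname{Var}Y_i\le\ln(n+1)\int_0^1(\theta+1/n)\,\mathbb E(T_{i\theta}-T'_{i\theta})^2\,d\theta\le C\beta_iJ_i\log^2n+Cn^{-4}\log n.$$

By Lemma 7 and Cauchy–Schwarz, $\sum_i\sqrt{\operatorname{Var}Y_i}\le C\sqrt\eta\log^2n$. The budget pays for at least $cm/(n\log n)$ independent records per point. Their averages have expected $\ell_1$ error at most $C(\log n)^{5/2}\sqrt{\eta n/m}$. ∎
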